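# Localized Debiased Machine Learning for a Continuum of Estimands: Efficient Inference on the Quantile Process with the Fewest Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study families of estimating equations whose nuisance functions depend on the estimand. Kallus, Mao and Uehara showed that one such equation can be solved efficiently by fitting the nuisance at one sufficiently accurate initial guess, and left uniformity over the quantile level open. We extend their main theorem to a continuum of equations, with simultaneous confidence bands, finitely many fits and no initial estimator.

We then determine how many black-box regressions the counterfactual quantile process requires. Let $N$ be the sample size, $\rho_\pi$ the propensity error, and $s\ge1$ the smoothness of the conditional distribution function in its threshold. For regressions of threshold indicators, the critical number is $(\sqrt N\rho_\pi)^{1/s}$. Regressions of randomly coded outcomes lower it to $(\sqrt N\rho_\pi)^{2/(2s+1)}$, and need only $(\sqrt N\rho_\pi)^{2/3}$ fits when the conditional distribution has no smoothness at all. The last two counts hold up to logarithmic factors and are optimal among all adaptive choices of outcome transformations.

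## 1 Introduction

Let $Z_1,\dots,Z_N$ be independent draws from $\mathbb P$. For each $\gamma$ in an index set $\Gamma$, our target $\theta_\gamma^*\in\Theta=\Theta_1\times\Theta_2\subset\mathbb R^d$ is the root of the $d$-dimensional equation

$$
\Psi_\gamma(\theta):=\mathbb P\,\psi_\gamma\big(Z;\theta,\eta_1^*(Z;\theta_1),\eta_2^*(Z)\big)=0. \tag{1}
$$

The nuisances $\eta_1^*$ and $\eta_2^*$ are unknown. Each value of $\theta_1$ at which we want $\eta_1^*$ costs a separate regression. We call such a value an *anchor*.

Kallus, Mao and Uehara (2024), hereafter KMU, introduced localized debiased machine learning (LDML), which uses an initial estimate as its only anchor. Their Theorem 1 shows that, for one fixed equation, LDML has the same linear expansion as the oracle estimator that knows the nuisances. The error of the initial estimate enters their rate conditions. They name uniformity in $\gamma$ as an open problem.

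Uniform results are available if one fits a continuum of regressions (Belloni et al., 2017) or repeats the localization at every $\gamma$ (Feng, Zhu and Chen, 2026). Both routes give up the small number of fits that motivates LDML. We ask how many fits are needed, and prove three results.

1. **A uniform version of the LDML theorem.** For the general family (1), the oracle expansion holds uniformly in $\gamma$ (Theorem 1) and yields simultaneous bands (Theorem 2). No initial estimator is required. The number of anchors is governed by the covering numbers of the set of solutions.
2. **An estimator that beats every scheme based on anchors.** For counterfactual distributions, regressing random codes of the outcome achieves the oracle expansion with polynomially fewer fits (Theorem 3). The learner must be accurate for these codes, but the conditional distribution need not be smooth or even continuous.
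3. **Matching lower bounds.** For the quantile process, both counts are optimal in their classes, even against adaptive procedures whose regressions are exact (Theorem 4).

### 1.1 Motivating Example: The Quantile Treatment Effect Process

Let $Z=(X,T,Y)$ consist of covariates, a binary treatment and the outcome $Y=Y(T)$. Assume that $Y(1)$ is independent of $T$ given $X$, and put $\pi^*(X)=\mathbb P(T=1\mid X)$. We call a bounded function $g(y)$ a *label*, and write

$$
\mu_g(X)=\mathbb E[g(Y)\mid X,T=1],\qquad 
\varphi_g(Z)=\frac{T}{\pi^*(X)}\{g(Y)-\mu_g(X)\}+\mu_g(X).
$$

For the *threshold label* $g=\mathbb I[y\le t]$ we write $\mu_t$ and $\varphi_t$. The distribution function of $Y(1)$ is $F(t)=\mathbb P\varphi_t$. Its quantile $Q(\gamma)$ solves $\mathbb P\varphi_\theta-\gamma=0$, which is the efficient estimating equation and has the form (1). Subtracting the quantile function of $Y(0)$ gives the quantile treatment effect (QTE) process.

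Let $\rho_\pi$ and $\rho_\mu$ be the $L_2$ errors of the propensity and outcome learners. With its inverse propensity weighted initial estimator, LDML is efficient at one level $\gamma$ when $\rho_\pi(\rho_\mu+\rho_\pi)=o(N^{-1/2})$ (KMU, Theorem 3 and Remark 3). This forces $\rho_\pi=o(N^{-1/4})$. Theorem 1 gives efficiency at all levels at once under the product condition $\rho_\pi\rho_\mu=o(N^{-1/2})$. The required numbers of outcome regressions are as follows.

| Smoothness of $t\mapsto\mu_t$ | Threshold labels | Arbitrary labels, up to logarithms |
|---|---|---|
| Hölder of order $s\ge1$ | $(\sqrt N\rho_\pi)^{1/s}$ | $(\sqrt N\rho_\pi)^{2/(2s+1)}$ |
| None | at least $\min(N\rho_\pi^2,\sqrt N)$ | $(\sqrt N\rho_\pi)^{2/3}$ |

KMU's conditions for quantiles correspond to $s=2$. At $\rho_\pi=N^{-1/4}$, the first row then reads $N^{1/8}$ and $N^{1/10}$, and the second reads $N^{1/2}$ and $N^{1/6}$.

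**Notation.** We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$ and its operator norm, $|\cdot|_p$ for the $\ell_p$ norm of longer vectors, and $\|\cdot\|_{\mathbb P,q}$ for the $L_q(\mathbb P)$ norm. The sample average is $\mathbb P_N$. A map into $L_2(\mathbb P)$ is *$s$-Hölder* if its derivatives up to order $\lceil s\rceil-1$ are bounded and those of that order are Hölder with exponent $s-\lceil s\rceil+1$.

Except in Section 4, $\mathbb P$ may change with $N$, so the conclusions are uniform over laws that satisfy the assumptions with the same constants. The symbol $\lesssim$ hides only such constants. We abbreviate "with probability tending to one" as w.h.p., and use outer probability where needed.

## 2 Method

### 2.1 Motivation

An orthogonal equation tolerates the error from interpolating $\eta_1^*$ between anchors just as it tolerates learning error. If the anchors are $h$ apart, interpolation adds $h^s$ to the error of the learner, and one set of anchors serves every $\gamma$.

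Anchors are needed only near the solution set $\mathcal C=\{\theta^*_{\gamma,1}:\gamma\in\Gamma\}$, which we locate by successive refinement. Because the anchors come from a fixed lattice, those visited lie w.h.p. in a small nonrandom set. The search can therefore use the same data as the final estimator, and no third split is needed.

### 2.2 The Multiscale LDML Meta-Algorithm

Let $\Theta_1=[0,1]^{d_1}$, let $\Theta_2$ be compact, and fix an integer $p\ge1$. A *level-$j$ cube* is a closed dyadic cube of side $2^{-j}$. It contains $(p+1)^{d_1}$ points of the lattice $\mathcal L_j=\Theta_1\cap(2^{-j}/p)\mathbb Z^{d_1}$.

Let $I_j$ denote tensor-product Lagrange interpolation of degree $p$ at these points, cube by cube. The absolute values of its weights sum to at most a constant $\Lambda\ge1$. Choose a final level $L\ge1$, put $h=2^{-L}$, and fix a constant $B\ge1$. The minimizations in this section may be inexact by a tolerance $\varepsilon_N$.

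**Definition 1 (Anchor search).** Split the sample into $K\ge2$ even folds $\mathcal D_k$, with $K$ fixed. Let $\hat\eta_2^{(k)}$ and $\hat\eta_1^{(k)}(\cdot;t)$ denote fits on the data outside $\mathcal D_k$. Set $j_0=0$ and $S_0=\Theta_1$. For $j=j_0,\dots,L-1$:

1. Fit $\hat\eta_1^{(k)}(\cdot;t)$ for all $t\in\mathcal L_j\cap S_j$ and all $k$.
2. For each $\gamma$, let $\hat\theta_\gamma^j$ minimize, over $(\mathcal L_j\cap S_j)\times\Theta_2$, the norm of
$$
\frac1N\sum_{k=1}^K\sum_{i\in\mathcal D_k}\psi_\gamma\big(Z_i;\theta,\hat\eta_1^{(k)}(Z_i;\theta_1),\hat\eta_2^{(k)}(Z_i)\big). \tag{2}
$$
3. Let $S_{j+1}$ be the union of the level-$(j+1)$ cubes that come within $B2^{-j}$ of some $\hat\theta^j_{\gamma,1}$.

If initial estimates with error at most $h$, uniformly in $\gamma$ and w.h.p., are available, the search may be skipped. In this *warm start*, $j_0=L$ and $S_L$ is the union of the level-$L$ cubes that come within $2h$ of an initial estimate.

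**Definition 2 (Multiscale LDML).** Fit the nuisance at the anchors $\mathcal L_L\cap S_L$. Let $[t]$ be $t$ with each coordinate rounded down to a multiple of $h^{p+1}$. In (2), replace $\hat\eta_1^{(k)}(\cdot;\theta_1)$ by $(I_L\hat\eta_1^{(k)})(\cdot;[\theta_1])$. The estimator $\hat\theta_\gamma$ minimizes the norm of the result over $S_L\times\Theta_2$.

The rounding leaves only finitely many interpolated functions. This spares us a pointwise continuity assumption on $\psi_\gamma$.

## 3 Theoretical Analysis

Suppose that $\eta_1^*(z;t)$ and its fits are bounded in norm by a function $H(z)$. Let $\mathcal T$ be the set of pairs $(\eta_1,\eta_2)$ of functions of $z$ with $\|\eta_1\|\le\Lambda H$ and $\eta_2\in\mathcal T_2$, where $\mathcal T_2$ is a set containing $\eta_2^*$. Write $\psi_\gamma^*$ for the estimating function at $\theta_\gamma^*$ and the true nuisances.

Let $\mathcal C^\epsilon$ be the set of points of $\Theta_1$ within $\epsilon$ of some point of $\mathcal C$. Let $\mathcal N(\epsilon)$ be the $\epsilon$-covering number of $\mathcal C$, and put

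$$
m=\sum_{j=j_0}^L\mathcal N(2^{-j}).
$$

**Assumption 1 (Regularity of the Equations).** There are constants $c,C>0$, $\beta\in(0,1]$, $q>2$, $s\in[1,p+1]$ and $\kappa_1,\kappa_2\in\{0,1\}$ for which the following hold for all $\gamma\in\Gamma$, $\theta\in\Theta$ and $(\eta_1,\eta_2)\in\mathcal T$. Here $r=\|\theta-\theta_\gamma^*\|$, $a=\|\eta_1-\eta_1^*(\cdot;\theta_1)\|_{\mathbb P,2}$ and $b=\|\eta_2-\eta_2^*\|_{\mathbb P,2}$.

i. $\Theta$ contains the ball of radius $cN^{-1/2}\log N$ about $\theta_\gamma^*$, and $cr\le\|\Psi_\gamma(\theta)\|\le Cr$.

ii. There are matrices $J_\gamma$ with $\|J_\gamma^{-1}\|\le C$ and a number $\omega_N$ such that $\|\Psi_\gamma(\theta)-J_\gamma(\theta-\theta_\gamma^*)\|\le\omega_Nr$ whenever $r\le h$.

iii. For each fixed $(\eta_1,\eta_2)$, the coordinates of $\{\psi_\gamma(\cdot;\theta,\eta_1,\eta_2)\}_{\gamma,\theta}$ and $\{\psi_\gamma^*\}_\gamma$ form a suitably measurable class. These classes have a common envelope $G$ with $\|G\|_{\mathbb P,q}\le C$. For every finitely supported $\mathbb Q$ and $\epsilon\in(0,1]$, each is covered by $(C/\epsilon)^C$ balls of $L_2(\mathbb Q)$ radius $\epsilon\|G\|_{\mathbb Q,2}$.

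iv. With $R(a,b)=ab+\kappa_1a^2+\kappa_2b^2$,
$$
\begin{aligned}
\|\psi_\gamma(\cdot;\theta,\eta_1,\eta_2)-\psi_\gamma^*\|_{\mathbb P,2}&\le C(a+b+r^\beta),\\
\|\mathbb P\psi_\gamma(\cdot;\theta,\eta_1,\eta_2)-\Psi_\gamma(\theta)\|&\le C\{R(a,b)+(a+b)r\}.
\end{aligned}
$$

v. The map $t\mapsto\eta_1^*(\cdot;t)$ is $s$-Hölder with constant $C$ on each level-$L$ cube contained in $\mathcal C^{4Bh}$.

Conditions i–iv are counterparts, uniform in $\gamma$, of KMU's Assumptions 2 and 3. We state the rate conditions through norms and use a common envelope. The second bound in iv expresses Neyman orthogonality. It holds with $\kappa_1=\kappa_2=1$ if $\eta_1^*$ is Lipschitz in $t$ and the moment is orthogonal at $\theta^*_\gamma$ with bounded second derivatives. For doubly robust equations it holds with $R(a,b)=ab$. KMU's invariant Jacobian assumption is not imposed separately.

**Assumption 2 (Nuisance Estimation).** For each $k$, w.h.p. $\hat\eta_2^{(k)}\in\mathcal T_2$ and $\|\hat\eta_2^{(k)}-\eta_2^*\|_{\mathbb P,2}\le\rho_2$. For each $k$ and each nonrandom $t$, we have $\|\hat\eta_1^{(k)}(\cdot;t)-\eta_1^*(\cdot;t)\|_{\mathbb P,2}\le\rho_1$ with probability at least $1-\Delta_N$, where $m\Delta_N\to0$.

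Nothing is assumed about how the fits vary with $t$. The condition $m\Delta_N\to0$ pays for using several anchors. If necessary, $\Delta_N$ can be reduced by median selection among fits on disjoint blocks (Hsu and Sabato, 2016).

**Theorem 1 (Uniform Oracle Expansion).** Let Assumptions 1 and 2 hold, and let $B\ge1+2(C+c+1)/c$. Suppose that $Nh^2/\log N\to\infty$ and

$$
\delta_N:=\sqrt N\,R(\rho_1+h^s,\rho_2)+(\rho_1+\rho_2+h^\beta)\sqrt{\log(1/h)}+N^{1/q-1/2}\log N+\omega_N+\sqrt N\varepsilon_N\to0.
$$

Then w.h.p. the algorithm uses $O(m)$ anchors, and

$$
\sup_{\gamma\in\Gamma}\Big\|\sqrt N(\hat\theta_\gamma-\theta_\gamma^*)+\frac1{\sqrt N}\sum_{i=1}^NJ_\gamma^{-1}\psi_\gamma^*(Z_i)\Big\|=O_{\mathbb P}(\delta_N).
$$

If $\mathcal C$ is a curve of bounded length, then $m\lesssim1/h$ in every dimension $d_1$.

**Remark 1 (A single equation).** Let $\Gamma$ be a singleton and $R(a,b)=ab$. Given an initial estimator with error $\rho_\theta$, the warm start with $h\asymp\max(\rho_\theta,N^{-1/2}\log N)$ uses $O(1)$ anchors. Apart from logarithmic consistency conditions, it requires $\rho_2(\rho_1+\rho_\theta^s)=o(N^{-1/2})$. For $s=1$ this is the rate condition of KMU's Theorem 3, and for $s>1$ it is weaker. The search removes $\rho_\theta$ altogether with $O(\log N)$ anchors.

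## 4 Simultaneous Inference

Let $\hat\psi_{\gamma,i}$ be the $i$th summand of the criterion in Definition 2, evaluated at $\hat\theta_\gamma$. Let $\xi_i$ be independent fair signs, and fix a contrast $\zeta\in\mathbb R^d$. Given estimates $\hat J_\gamma$, let $\hat c_\alpha$ be the conditional $(1-\alpha)$-quantile, given the data, of

$$
\sup_\gamma\Big|N^{-1/2}\sum_i\xi_i\,\zeta^\top\hat J_\gamma^{-1}\hat\psi_{\gamma,i}\Big|.
$$

Computing $\hat c_\alpha$ takes no further regressions.

**Theorem 2 (Simultaneous Bands).** Assume the conditions of Theorem 1, with $\mathbb P$, the equations and $J_\gamma$ not depending on $N$. Suppose that $\sup_\gamma\|\hat J_\gamma^{-1}-J_\gamma^{-1}\|=o_{\mathbb P}(1)$ and $\inf_\gamma\operatorname{Var}(\zeta^\top J_\gamma^{-1}\psi_\gamma^*)>0$. Then $\sqrt N\zeta^\top(\hat\theta_\gamma-\theta^*_\gamma)$ converges weakly in $\ell^\infty(\Gamma)$ to a centered Gaussian process, and

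$$
\Pr\big(|\zeta^\top(\hat\theta_\gamma-\theta_\gamma^*)|\le\hat c_\alpha/\sqrt N\ \text{ for all }\gamma\in\Gamma\big)\to1-\alpha .
$$

## 5 Estimating Equations with Incomplete Data

We return to Section 1.1. The outcome is scaled so that the thresholds of interest lie in $[0,1]$. It need not be bounded.

**Assumption 3 (Overlap and Marginal Density).** The functions $\pi^*$ and $\hat\pi$ take values in $[c,1]$, and w.h.p. $\|\hat\pi-\pi^*\|_{\mathbb P,2}\le\rho_\pi$ in every fold. On $[0,1]$, $F$ has a density $f\le C$.

**Assumption 4 (Regular Quantiles).** We have $f\ge c$ on $[0,1]$, and $Q(\gamma)\in[c,1-c]$ for $\gamma$ in an interval $\Gamma$. Moreover $\sup_{|t-t'|\le\epsilon_N}|f(t)-f(t')|\to0$ whenever $\epsilon_N\to0$.

### 5.1 The Quantile Process from Threshold Labels

**Proposition 1 (Multiscale LDML for Quantiles).** Let Assumptions 3 and 4 hold, and let $t\mapsto\mu_t$ be $s$-Hölder with $s\in[1,p+1]$. Suppose that the fit at each fixed threshold takes values in $[0,1]$ and has error at most $\rho_\mu$ with probability at least $1-\Delta_N$, where $\Delta_N/h\to0$. Let $B$ be large enough, $\varepsilon_N=o(N^{-1/2})$, $h\to0$ and $Nh^2/\log N\to\infty$. If

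$$
\sqrt N\rho_\pi(\rho_\mu+h^s)\to0\quad\text{and}\quad(\rho_\pi+\rho_\mu)\sqrt{\log N}\to0,
$$

then multiscale LDML uses $O(1/h)$ outcome regressions, and $\hat Q(\gamma)=\hat\theta_\gamma$ satisfies

$$
\sup_{\gamma\in\Gamma}\Big|\hat Q(\gamma)-Q(\gamma)+\frac{\mathbb P_N\varphi_{Q(\gamma)}-\gamma}{f(Q(\gamma))}\Big|=o_{\mathbb P}(N^{-1/2}). \tag{3}
$$

Thus $1/h$ may exceed $(1+\sqrt N\rho_\pi)^{1/s}$ by an arbitrarily slowly diverging factor.

For the QTE process, stack the equations of the two arms. The set $\mathcal C$ is then a monotone curve in the plane, so the count has the same order. Theorem 2 applies with $\zeta=(1,-1)$. By (3), a difference quotient of $\hat Q$ with step $N^{-1/4}$ estimates $1/f(Q(\gamma))$ uniformly consistently.

### 5.2 Fewer Regressions from Random Labels

A threshold regression reveals nothing about how probability is arranged inside the cells that its threshold misses. We now use labels that probe all cells at once.

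Each level-$j$ interval contains $p$ points of $\mathcal L_{j+1}\setminus\mathcal L_j$. Choose one of these $p$ relative positions, and let $\tau_1,\dots,\tau_D$ be the corresponding points in the $D=2^j$ intervals. From now on $k$ indexes intervals. Define the *family* $g=(g_1,\dots,g_D)^\top$ by

$$
g_k(y)=\mathbb I[y\le\tau_k]-\big(I_j\,\mathbb I[y\le\cdot\,]\big)(\tau_k).
$$

For $p=1$ these are multiples of Haar functions. Each $g_k$ is bounded by $1+\Lambda$ and vanishes outside the $k$th interval, taken open on the left. Hence the vector $v=(\mu_{g_k})_k$ satisfies

$$
|v(x)|_1\le1+\Lambda\ \text{ for all }x,\qquad v_k=\mu_{\tau_k}-(I_j\mu_\cdot)(\tau_k). \tag{4}
$$

A signed sum $\sum_k\pm g_k$ has at most $2p+2$ nonzero values. We regress it by fitting a binary regression to each of the corresponding level sets and combining the fits linearly.

**Definition 3 (Sketched estimate for one family).** Fix a fold of size $n$, and let $\mathbb P_n$ be the average over it. All fits use the other folds. Put $\hat w=1/\hat\pi$.

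Draw three independent $M\times D$ matrices $\Xi_1,\Xi_2,\Xi_3$ of independent fair signs, and put $\Phi_l=\Xi_l/\sqrt M$. Regress each coordinate of $\Xi_lg(Y)$ on $X$ among the treated. Dividing the fits by $\sqrt M$ gives an estimate $\hat y_l(x)\in\mathbb R^M$ of $\Phi_lv(x)$.

1. *Decode.* Let $\tilde v(x)$ minimize $|\hat y_1(x)-\Phi_1u|_2^2+|u|_2^2/M$ over $|u|_1\le1+\Lambda$.
2. *Balance.* Put $\chi=\hat y_2-\Phi_2\tilde v$ and $\lambda=\mathbb P_n|\chi|_2^2$. Let $w\in\mathbb R^n$ minimize
$$
\big|\mathbb P_n[(Tw-1)\chi]\big|_2^2+\frac\lambda M\,\mathbb P_n(w-\hat w)^2,
$$
with $w=\hat w$ if $\lambda=0$.
3. *Debias.* Put $\hat v=\tilde v+\Phi_3^\top(\hat y_3-\Phi_3\tilde v)$, and return
$$
\hat c=\mathbb P_n\big[Tw\{g(Y)-\hat v(X)\}+\hat v(X)\big]\in\mathbb R^D.
$$

**Definition 4 (Sketched distribution estimator).** Let $M$ be a power of two with $\log^2N\le M\le N$, and put $j_0=\log_2M$ and $L=\lceil\log_2N\rceil$. In each fold, set

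$$
\hat F(t)=\mathbb P_n\big[T\hat w(\mathbb I[Y\le t]-\hat\mu_t)+\hat\mu_t\big]\qquad\text{for }t\in\mathcal L_{j_0}.
$$

For $j=j_0,\dots,L-1$ and each family at level $j$, set $\hat F(\tau_k)=(I_j\hat F)(\tau_k)+\hat c_k$. Extend $\hat F$ to $[0,1]$ by $I_L$, and average over the folds. Finally, put $\hat Q(\gamma)=\inf\{t\in[0,1]:\hat F(t)\ge\gamma\}$.

This takes $O(M\log N)$ binary regressions, whose labels are all chosen before seeing the data.

Each step of Definition 3 reduces the bias by a factor of about $M^{-1/2}$. The first uses the $\ell_1$ bound in (4), which holds for every conditional distribution. The second makes the weight error nearly orthogonal to the main directions of $v-\tilde v$. The third converts an $\ell_2$ bound on the remaining bias into a smaller bound on each coordinate.

**Assumption 5 (Binary Regression Learner).** Each fit takes values in $[0,1]$ and depends only on its label, the training data and an independent seed. For each nonrandom binary label $g$, it is within $\rho_\mu$ of $\mu_g$ in $L_2(\mathbb P)$ with probability at least $1-\Delta_N$, where $\Delta_NM\log N\to0$.

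This asks more of the learner than accuracy at thresholds. It is natural when the conditional law of $Y$ is Hölder in $x$ in total variation, since all the $\mu_g$ then lie in one Hölder ball.

**Theorem 3 (Oracle Expansion from Random Labels).** Let Assumptions 3 and 5 hold. Either put $s=1$ and assume nothing about $t\mapsto\mu_t$, or suppose that this map is $s$-Hölder with $s\in(1,p+1]$. Then w.h.p.

$$
\sup_{t\in[0,1]}|\hat F(t)-\mathbb P_N\varphi_t|\lesssim\log N\,\Big(\rho_\pi+\sqrt{\tfrac{M\log N}{N}}\Big)\Big(\rho_\mu+\sqrt{\tfrac{\log N}{N}}+\frac{\log^{3/2}N}{M^{s+1/2}}\Big). \tag{5}
$$

In particular, suppose that $\sqrt N\rho_\pi\ge\log^3N$, $\rho_\pi\log^{3/2}N\to0$ and $\sqrt N\rho_\pi\rho_\mu\log N\to0$. With $M\asymp(\sqrt N\rho_\pi)^{2/(2s+1)}\log^2N$, the bound (5) is $o(N^{-1/2})$, and the number of regressions is

$$
O\big((\sqrt N\rho_\pi)^{2/(2s+1)}\log^3N\big).
$$

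If Assumption 4 also holds, then $\hat Q$ satisfies (3).

**Remark 2 (Other estimands).** Let $U(y)=u_0+\int_{[0,1]}\mathbb I[y\le t]\,d\nu(t)$ for a signed measure $\nu$. By linearity, $u_0+\int\hat F\,d\nu$ differs from the oracle $\mathbb P_N\varphi_U$ by at most the total variation of $\nu$ times the bound (5). For outcomes in $[0,1]$, the same regressions therefore reproduce the oracle equations for conditional value at risk and expectiles, at all parameter values and all levels in a compact subset of $(0,1)$.

### 5.3 Lower Bounds

Let $\mathcal P_0$ be the set of laws with finitely supported covariates, outcomes in $[0,1]$, and

$$
\pi^*\in[1/3,2/3],\qquad\|\pi^*-1/2\|_{\mathbb P,2}\le\rho_\pi,\qquad f\in[1/2,3/2].
$$

For $s\ge1$, let $\mathcal P_s\subset\mathcal P_0$ also require $t\mapsto\mu_t$ to be $s$-Hölder with constant $2$.

An *$m$-call procedure* receives the sample and the propensity estimate $\hat\pi=1/2$. It submits $m$ labels $g(y)$ in turn, and for each receives the entire function $\mu_g$ without error. It may be randomized, may adapt its labels to the sample and to earlier answers, and may perform any other computation.

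**Theorem 4 (Necessary Numbers of Regressions).** Let $s\ge1$, $\rho_\pi\in(0,1]$ and $1\le m\le N$, with $N$ large enough. There is a constant $c_s>0$ such that, in each case below, every $m$-call procedure has

$$
\Pr\Big(\sup_{\gamma\in[1/4,3/4]}|\hat Q(\gamma)-Q(\gamma)|\ge c_s\,\mathfrak e\Big)\ge\frac13
$$

under some law in the stated class.

(a) For threshold labels and the class $\mathcal P_s$: $\ \mathfrak e=\rho_\pi m^{-s}$.

(b) For threshold labels and the class $\mathcal P_0$: $\ \mathfrak e=\min(\rho_\pi m^{-1/2},m^{-1})$.

(c) For arbitrary labels and the class $\mathcal P_s$: $\ \mathfrak e=\rho_\pi m^{-s-1/2}/\sqrt{\log N}$.

The same bounds hold for estimating $F$.

Root-$N$ estimation requires $\mathfrak e\lesssim N^{-1/2}$, which gives the lower bounds in the table of Section 1.1. Part (a) matches Proposition 1 with no logarithmic gap. Part (c) matches Theorem 3 up to logarithms. Since $\mathcal P_1\subset\mathcal P_0$, this includes the case without smoothness.

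## 6 Related Literature

**Estimand-dependent nuisances.** The framework and the idea of localization are KMU's. Cross-fitting and the final linearization in our proof of Theorem 1 follow Chernozhukov et al. (2018) and KMU. Belloni et al. (2017) obtain functional limit theorems and multiplier bands from a continuum of nuisance estimates. Cheng and Li (2025) and Wang (2026) use grids of thresholds.

The closest recent work is Feng, Zhu and Chen (2026). They prove weak convergence of a localized quantile process in ill-posed models with unmeasured confounding, which we do not treat. They fit the nuisance at a preliminary estimate for each level. Their rate condition includes the error of that estimate, and so requires a fourth-root rate for the weights. We know of no earlier result that determines the number of regressions needed for the quantile process.

**Sketching and balancing.** Each step of Definition 3 has a precedent. Regressing random codes of a label and decoding by compressed sensing is due to Hsu et al. (2009). Calibrating weights to fitted regressions goes back to Wu and Sitter (2001). Penalized balancing on the evaluation sample appears in Athey, Imbens and Wager (2018) and, for black-box weights, in Gu (2026). The third step is a sign sketch in the manner of Charikar, Chen and Farach-Colton (2002).

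Dyadic sketches of quantiles are standard in streaming (Cormode and Muthukrishnan, 2005). Removing the main directions before sketching is the idea behind Hutch++ (Meyer et al., 2021), and gains from randomization in uniform approximation were studied by Mathé (1991). What we add is a combination of these tools whose learning error enters only through the product $\rho_\pi\rho_\mu$, up to a logarithm, and a proof that its count is optimal.

**Black-box lower bounds.** Balakrishnan, Kennedy and Wasserman (2023) introduced the structure-agnostic model. In it, Jin and Syrgkanis (2024) showed that the product $\rho_\pi\rho_\mu$ is unavoidable for average effects. Theorem 4 concerns an obstruction that remains when $\rho_\mu=0$. Its proof uses hidden-sign mixtures as in Robins et al. (2009), and the rotation-invariance argument familiar from matrix–vector query bounds (for example, Braverman et al., 2020).

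## 7 Conclusion

The oracle expansion of LDML extends to a continuum of estimands with finitely many fits and no initial estimator. For the quantile process, interpolating between anchors is the best use of threshold regressions, and random labels do polynomially better when $\sqrt N\rho_\pi$ grows polynomially.

The results are asymptotic, and we report no experiments. The logarithmic factors in Theorem 3 may outweigh its polynomial gain at moderate sample sizes, and we do not know whether they can be removed. The lower bounds concern labels that depend on the outcome alone. They do not restrict learners that return a whole conditional distribution in one call.

## Appendix A: Proofs

### A.1 Two Known Inequalities

**Lemma 1** (Chernozhukov, Chetverikov and Kato, 2014a, Corollary 5.1). Let $\mathcal F$ be a suitably measurable class with envelope $G$. Suppose its uniform covering numbers at radius $\epsilon\|G\|_{\mathbb Q,2}$ are at most $(A/\epsilon)^V$, where $A\ge e$ and $V\ge1$. Let $\sup_{\xi\in\mathcal F}\|\xi\|_{\mathbb P,2}\le\sigma\le\|G\|_{\mathbb P,2}$, and put $E=V\log(A\|G\|_{\mathbb P,2}/\sigma)$. Then, for $q\ge2$,

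$$
\mathbb E\sup_{\xi\in\mathcal F}\sqrt n\,|(\mathbb P_n-\mathbb P)\xi|\lesssim\sigma\sqrt E+n^{1/q-1/2}\|G\|_{\mathbb P,q}E .
$$

**Lemma 2** (Liaw et al., 2017). Let $\sqrt M\Phi$ be an $M\times D$ matrix of independent fair signs. Let $\mathcal K\subset\mathbb R^D$ be bounded, and let $\mathsf g\sim N(0,I_D)$. For $x\ge0$, with probability at least $1-2e^{-x^2}$,

$$
\sup_{u\in\mathcal K}\big||\Phi u|_2-|u|_2\big|\lesssim M^{-1/2}\Big(\mathbb E\sup_{u\in\mathcal K}|\mathsf g^\top u|+x\sup_{u\in\mathcal K}|u|_2\Big).
$$

### A.2 Proofs for Sections 3 and 4

**Proof of Theorem 1.**

**Step I: A nonrandom set of anchors.** Put $\mathcal A=\bigcup_{j=j_0}^L(\mathcal L_j\cap\mathcal C^{4B2^{-j}})$, so that $|\mathcal A|\lesssim m$. Let $\bar S$ be the union of the level-$L$ cubes contained in $\mathcal C^{4Bh}$.

For the analysis, imagine that fits are made at every point of $\mathcal A$. The search criterion (2) is then defined on $\mathcal A\times\Theta_2$, and the final criterion on $\bar S\times\Theta_2$. Write $\hat\Psi_\gamma$ for either. By a union bound, w.h.p. all these fits satisfy the bounds of Assumption 2. We work on that event.

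Let $t$ lie in a cube of $\bar S$. Then $[t]$ lies in the same cube. Interpolation reproduces the Taylor polynomial of $\eta_1^*$ of degree $\lceil s\rceil-1\le p$, so its error for $\eta_1^*$ is $O(h^s)$. Rounding adds $O(h^{p+1})$, and the errors of the fits add at most $\Lambda\rho_1$. Therefore

$$
\|(I_L\hat\eta_1^{(k)})(\cdot;[t])-\eta_1^*(\cdot;t)\|_{\mathbb P,2}\lesssim\rho_1+h^s. \tag{6}
$$

The interpolant is bounded by $\Lambda H$, so all nuisance pairs used lie in $\mathcal T$.

Condition on the data outside fold $k$ and on the seeds of the learners. The two criteria then involve at most $h^{-C'}$ distinct, fixed nuisance pairs, for a constant $C'$. By condition iii, the fold-$k$ summands belong to a class satisfying Lemma 1 with $V\lesssim1$ and $\log A\lesssim\log(1/h)$. The same holds for their differences from $\psi_\gamma^*$, and for any subclass. We may assume $G\ge1$.

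**Step II: The search succeeds.** Apply Lemma 1 with $\sigma=\|G\|_{\mathbb P,2}$ in each fold, and use (6) and condition iv. Uniformly in $\gamma$ and $\theta$, with $r=\|\theta-\theta^*_\gamma\|$,

$$
\|\hat\Psi_\gamma(\theta)-\Psi_\gamma(\theta)\|\le e_N+o(1)\,r,\qquad e_N=O_{\mathbb P}\big(\sqrt{\log N/N}\big)=o_{\mathbb P}(h).
$$

By condition i, for large $N$,

$$
(c/2)r-e_N\le\|\hat\Psi_\gamma(\theta)\|\le(C+c)r+e_N. \tag{7}
$$

W.h.p. we also have $2e_N+\varepsilon_N\le\min(1,c/2)h$. On this event we claim that

$$
\mathcal C^{2^{-j}}\subset S_j\subset\mathcal C^{4B2^{-j}}\qquad(j_0\le j\le L). \tag{8}
$$

At $j_0$ this holds trivially for the full search, and w.h.p. for the warm start. Suppose it holds at some $j<L$. Then $\mathcal L_j\cap S_j\subset\mathcal A$, and this set contains a point $t$ within $2^{-j}$ of $\theta_{\gamma,1}^*$. Comparing $\hat\theta_\gamma^j$ with $(t,\theta^*_{\gamma,2})$ in (7) gives

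$$
\|\hat\theta_\gamma^j-\theta_\gamma^*\|\le(2/c)(C+c+1)2^{-j}\le(B-1)2^{-j}.
$$

So $S_{j+1}$ contains $\mathcal C^{2^{-j}}$. Each of its points is within $2^{-j-1}+(2B-1)2^{-j}\le4B2^{-j-1}$ of a point of $\mathcal C$. This proves (8).

It follows that only anchors in $\mathcal A$ are used, and that $S_L\subset\bar S$. Comparing $\hat\theta_\gamma$ with $\theta_\gamma^*$ in (7) gives $\sup_\gamma\|\hat\theta_\gamma-\theta_\gamma^*\|\le h$.

**Step III: Linearization.** Consider the final criterion, and the pairs $(\gamma,\theta)$ with $\theta\in\bar S\times\Theta_2$ and $r\le h$. By (6) and condition iv, the summands differ from $\psi^*_\gamma$ by at most $\sigma\asymp\rho_1+\rho_2+h^\beta$ in $L_2(\mathbb P)$. Since $\sigma\gtrsim h$, Lemma 1 applies with $E\lesssim\log(1/h)$. The centered averages of these differences are thus uniformly $O_{\mathbb P}(\delta_N/\sqrt N)$.

Conditions ii and iv control their means. Hence, uniformly over these pairs,

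$$
\|\hat\Psi_\gamma(\theta)-\mathbb P_N\psi_\gamma^*-J_\gamma(\theta-\theta_\gamma^*)\|\le O_{\mathbb P}(\delta_N/\sqrt N)+O(\delta_N)\,r. \tag{9}
$$

**Step IV: Comparison with the oracle.** Put $\bar\theta_\gamma=\theta_\gamma^*-J_\gamma^{-1}\mathbb P_N\psi_\gamma^*$. Lemma 1 gives $\sup_\gamma\|\bar\theta_\gamma-\theta_\gamma^*\|=O_{\mathbb P}(N^{-1/2})$. By condition i and (8), w.h.p. every $\bar\theta_\gamma$ lies in $S_L\times\Theta_2$ and within $h$ of $\theta_\gamma^*$. Applying (9) at $\bar\theta_\gamma$ gives, uniformly in $\gamma$,

$$
\|\hat\Psi_\gamma(\hat\theta_\gamma)\|\le\|\hat\Psi_\gamma(\bar\theta_\gamma)\|+\varepsilon_N=O_{\mathbb P}(\delta_N/\sqrt N).
$$

Applying (9) at $\hat\theta_\gamma$ now gives

$$
\|\hat\theta_\gamma-\bar\theta_\gamma\|\le O_{\mathbb P}(\delta_N/\sqrt N)+O(\delta_N)\|\hat\theta_\gamma-\bar\theta_\gamma\|.
$$

Since $\delta_N\to0$, the last term is absorbed on the left. ∎

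**Proof of Theorem 2.** By conditions ii and iii, the centered class $\{\zeta^\top J_\gamma^{-1}\psi_\gamma^*\}$ has polynomial uniform covering numbers and a square-integrable envelope. It is therefore Donsker, and Theorem 1 gives the weak convergence. For a Donsker class, the sign-multiplier process converges conditionally to the same Gaussian limit (van der Vaart and Wellner, 1996, Theorem 2.9.6).

Multiplying the differences in Step III by an independent sign centers them, and leaves their envelope, $L_2$ norms and covering numbers unchanged. Lemma 1 thus gives

$$
\sup_\gamma\Big\|N^{-1/2}\sum_i\xi_i\{\hat\psi_{\gamma,i}-\psi_\gamma^*(Z_i)\}\Big\|=o_{\mathbb P}(1).
$$

Replacing $J_\gamma^{-1}$ by $\hat J_\gamma^{-1}$ also costs $o_{\mathbb P}(1)$. By Markov's inequality, both errors are negligible conditionally on the data.

The supremum of the absolute value of a tight centered Gaussian process with variances bounded below has a continuous distribution function $\mathsf H$ (Chernozhukov, Chetverikov and Kato, 2014b). Given a small $\epsilon>0$, choose $c_\pm$ with $\mathsf H(c_\pm)=1-\alpha\pm\epsilon$. Then w.h.p. $c_-\le\hat c_\alpha\le c_+$, so the coverage is within $\epsilon+o(1)$ of $1-\alpha$. ∎

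### A.3 Proofs for Sections 5.1 and 5.2

**Proof of Proposition 1.** We verify Assumption 1 for

$$
\psi_\gamma=T(\mathbb I[Y\le\theta]-\eta_1)/\eta_2+\eta_1-\gamma,
$$

with nuisances that are functions of $X$. Take $H=1$, and let $\mathcal T_2$ consist of the functions with values in $[c,1]$.

Since $\Psi_\gamma(\theta)=F(\theta)-\gamma$, conditions i and ii hold with $J_\gamma=f(Q(\gamma))$ and $\omega_N\to0$. The classes $\{\mathbb I[y\le t]\}$ and $\{\mu_t\}$ are bounded and linearly ordered, so they are VC-subgraph classes. This gives iii with a constant envelope.

Both $\|T\mathbb I[t<Y\le t']\|^2_{\mathbb P,2}$ and $\|\mu_{t'}-\mu_t\|^2_{\mathbb P,2}$ are at most $F(t')-F(t)$. This gives the first bound in iv with $\beta=1/2$. The second holds with $R(a,b)=ab$, by Cauchy–Schwarz and the identity

$$
\mathbb P\psi_\gamma(\cdot;\theta,\eta_1,\eta_2)-\Psi_\gamma(\theta)=\mathbb P[(\pi^*/\eta_2-1)(\mu_\theta-\eta_1)].
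$$

Condition v is assumed, and $m\lesssim1/h$. Theorem 1 applies. ∎

**Proof of Theorem 3.** Put

$$
\ell=\log N,\qquad\bar\rho=\rho_\pi+\sqrt{M\ell/N},\qquad\bar e=\rho_\mu+\sqrt{\ell/N}.
$$

The labels are independent of the data, so by a union bound all fits have their stated accuracy w.h.p. Each concentration inequality below is applied with failure probability $O(N^{-2})$, and there are $O(N\ell)$ applications in all. We work on the intersection of these events.

Fix a fold and a family. For a scalar or vector function $\xi$, write $\|\xi\|_n=(\mathbb P_n|\xi|_2^2)^{1/2}$. Put

$$
w^*=1/\pi^*,\qquad\delta=w-w^*,\qquad u=v-\tilde v,\qquad e_l=\hat y_l-\Phi_lv,
$$

$$
\mathcal B(\xi)=\mathbb P_n[(Tw-1)\xi],\qquad\mathcal B^*(\xi)=\mathbb P_n[(Tw^*-1)\xi].
$$

Thus $\mathcal B(\xi)=\mathcal B^*(\xi)+\mathbb P_n[T\delta\xi]$.

**Step I: Sampling errors.** The function $|e_l|_2^2$ is an average of $M$ squared regression errors. It is bounded, and its mean is $O(\rho_\mu^2)$. For bounded $\xi\ge0$, Bernstein's inequality gives $\mathbb P_n\xi\le2\mathbb P\xi+O(\ell/n)$. Hence

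$$
\|e_l\|_n\lesssim\bar e,\qquad\|\hat w-w^*\|_n\lesssim\bar\rho. \tag{10}
$$

Let $\xi\in\{\chi,u,e_3\}$, and condition on the training data, signs, seeds and all covariates. Then $\xi$ is fixed, and the variables $T_iw_i^*-1$ are independent, centered and bounded. So $\mathbb E|\mathcal B^*(\xi)|_2^2\lesssim\|\xi\|_n^2/n$. Changing $T_i$ changes $|\mathcal B^*(\xi)|_2$ by $O(|\xi(X_i)|_2/n)$. The bounded differences inequality gives

$$
|\mathcal B^*(\xi)|_2\lesssim\|\xi\|_n\sqrt{\ell/N}\le\bar\rho\,\|\xi\|_n/\sqrt M. \tag{11}
$$

**Step II: Decoding.** Put $S=\|u\|_n$. By (4), $v(x)$ is feasible in the decoding problem, so at every $x$,

$$
|\hat y_1-\Phi_1\tilde v|_2^2+|\tilde v|_2^2/M\le|e_1|_2^2+|v|_2^2/M. \tag{12}
$$

In particular, $|\Phi_1u|_2\le2|e_1|_2+(1+\Lambda)/\sqrt M$. Every $u(x)$ lies in the $\ell_1$ ball of radius $2(1+\Lambda)$. The Gaussian term of Lemma 2 for this ball is $O(\sqrt\ell)$, because $D\le N$. Hence $|u|_2\le|\Phi_1u|_2+O(\sqrt{\ell/M})$ at every $x$, and $S\lesssim\bar e+\sqrt{\ell/M}$. This bound uses no smoothness.

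If $t\mapsto\mu_t$ is $s$-Hölder, then (4) gives $\mathbb P|v|_2^2\lesssim D^{1-2s}\le M^{1-2s}$. By Bernstein's inequality, $\|v\|_n\lesssim M^{1/2-s}+\bar e$. By (12), $\|\tilde v\|_n\le\sqrt M\|e_1\|_n+\|v\|_n$. In either case of the theorem, therefore,

$$
S\lesssim\sqrt M\,\bar e+\sqrt\ell\,M^{1/2-s}. \tag{13}
$$

**Step III: Balancing.** Compare $w$ with $w^*$ in the balancing problem. By (10) and (11),

$$
|\mathcal B(\chi)|_2^2+\frac\lambda M\|w-\hat w\|_n^2\le|\mathcal B^*(\chi)|_2^2+\frac\lambda M\|w^*-\hat w\|_n^2\lesssim\frac{\lambda\bar\rho^2}M.
$$

Consequently,

$$
\|\delta\|_n\lesssim\bar\rho,\qquad|\mathcal B(\chi)|_2\lesssim\bar\rho\,\|\chi\|_n/\sqrt M. \tag{14}
$$

Both bounds also hold when $\lambda=0$.

Now $\chi=\Phi_2u+e_2$, and $\Phi_2$ is independent of $u$ and the data. Apply Lemma 2 to the at most $n$ unit vectors $u(X_i)/|u(X_i)|_2$. Since $M\ge\ell^2$, it gives $\|\Phi_2u\|_n\lesssim S$. So $\|\chi\|_n\lesssim S+\bar e$.

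Put $z=\mathbb P_n[T\delta u]$. Then $\Phi_2z=\mathcal B(\chi)-\mathcal B^*(\chi)-\mathbb P_n[T\delta e_2]$. By (10), (11), (14) and Cauchy–Schwarz,

$$
|\Phi_2z|_2\lesssim\bar\rho\,(S/\sqrt M+\bar e).
$$

The vector $z$ depends on $\Phi_2$. However, it lies in $\|\delta\|_n\mathcal K$, where the set

$$
\mathcal K=\{\mathbb P_n[Tau]:a\in\mathbb R^n,\ \|a\|_n\le1\}
$$

does not depend on $\Phi_2$. The radius of $\mathcal K$ is at most $S$, and its Gaussian term is at most $\mathbb E_{\mathsf g}\|\mathsf g^\top u\|_n\le S$. Lemma 2 gives $|z|_2\le|\Phi_2z|_2+O(\bar\rho S\sqrt{\ell/M})$. Since $\mathcal B(u)=z+\mathcal B^*(u)$, we conclude from (11) that

$$
|\mathcal B(u)|_2\lesssim\bar\rho\,\big(S\sqrt{\ell/M}+\bar e\big). \tag{15}
$$

**Step IV: Debiasing.** We have $v-\hat v=(I-\Phi_3^\top\Phi_3)u-\Phi_3^\top e_3$. Substituting in the definition of $\hat c$ gives

$$
\hat c-\mathbb P_n\varphi_g=\mathbb P_n[T\delta(g-v)]+(I-\Phi_3^\top\Phi_3)\mathcal B(u)-\Phi_3^\top\mathcal B(e_3). \tag{16}
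$$

We bound each term coordinatewise.

The weights do not involve the outcomes in the fold. Given everything except those outcomes, the variables $T_i\delta_i\{g_k(Y_i)-v_k(X_i)\}$ are independent, centered and $O(|\delta_i|)$. By Hoeffding's inequality, the first term is $O(\|\delta\|_n\sqrt{\ell/N})=O(\bar\rho\bar e)$.

The vector $b=\mathcal B(u)$ is independent of $\Xi_3$. The $k$th coordinate of the second term is

$$
-\frac1M\sum_{i=1}^M\sum_{k'\ne k}(\Xi_3)_{ik}(\Xi_3)_{ik'}\,b_{k'}.
$$

For fixed $k$, the products of signs are independent fair signs. By Hoeffding's inequality, this coordinate is $O(|b|_2\sqrt{\ell/M})$.

The columns of $\Phi_3$ are unit vectors. So each coordinate of the third term is at most $|\mathcal B(e_3)|_2\le\|\delta\|_n\|e_3\|_n+|\mathcal B^*(e_3)|_2\lesssim\bar\rho\bar e$.

Combining these bounds with (15), (13) and $M\ge\ell^2$,

$$
|\hat c-\mathbb P_n\varphi_g|_\infty\lesssim\bar\rho\,(\bar e+S\ell/M)\lesssim\bar\rho\,\big(\bar e+\ell^{3/2}M^{-s-1/2}\big). \tag{17}
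$$

**Step V: Summing over levels.** Within the fold, put $E(t)=\hat F(t)-\mathbb P_n\varphi_t$ for $t\in\mathcal L_L$. For $t\in\mathcal L_{j_0}$,

$$
E(t)=\mathbb P_n[T(\hat w-w^*)(\mathbb I[Y\le t]-\mu_t)]+\mathbb P_n[T(\hat w-w^*)(\mu_t-\hat\mu_t)]+\mathcal B^*(\mu_t-\hat\mu_t).
$$

As in Steps I and IV, each of these terms is $O(\bar\rho\bar e)$.

Because $\varphi_g$ is linear in $g$, the function $E-I_jE$ equals $\hat c_k-\mathbb P_n\varphi_{g_k}$ at $\tau_k$. It vanishes on $\mathcal L_j$. Since $I_{j+1}I_j=I_j$,

$$
I_LE=I_{j_0}E+\sum_{j=j_0}^{L-1}I_{j+1}(E-I_jE).
$$

Thus $\sup_t|I_LE(t)|$ is at most $O(\ell)$ times the bound in (17).

It remains to compare $\mathbb P_n\varphi_t$ with its interpolant. On a level-$L$ interval $[t_0,t_1]$, they differ by at most $\Lambda$ times

$$
\mathbb P_n\big[Tw^*\mathbb I[t_0<Y\le t_1]+(Tw^*+1)(\mu_{t_1}-\mu_{t_0})\big].
$$

The summands are bounded and nonnegative, with mean $3\{F(t_1)-F(t_0)\}\lesssim1/N$. By Bernstein's inequality the average is $O(\ell/N)=O(\bar\rho\bar e)$. Averaging over the folds, with weights proportional to their sizes, proves (5).

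**Step VI: The stated budget and the quantiles.** Put $x=\sqrt N\rho_\pi\ge\ell^3$. For the stated $M$, we have $\sqrt{M\ell}\lesssim\ell^{3/2}x^{1/3}\le x$, so $\bar\rho\lesssim\rho_\pi$. Also $M^{-s-1/2}\lesssim\ell^{-3}/x$. Hence $\sqrt N$ times the bound (5) is

$$
O\big(\sqrt N\rho_\pi\rho_\mu\ell+\rho_\pi\ell^{3/2}+\ell^{-1/2}\big)=o(1).
$$

By Lemma 1, it follows that $\sup_t|\hat F(t)-F(t)|=O_{\mathbb P}(N^{-1/2})$. The function $\hat F$ is continuous. Under Assumption 4, w.h.p. $\hat F(\hat Q(\gamma))=\gamma$ for all $\gamma\in\Gamma$, and $\sup_\gamma|\hat Q(\gamma)-Q(\gamma)|=O_{\mathbb P}(N^{-1/2})$.

Apply Lemma 1 to $\{\varphi_t-\varphi_{t'}:|t-t'|\le N^{-1/3}\}$, whose $L_2$ radius is $O(N^{-1/6})$. Uniformly in $\gamma$,

$$
0=\hat F(\hat Q(\gamma))-\gamma=\mathbb P_N\varphi_{Q(\gamma)}-\gamma+F(\hat Q(\gamma))-F(Q(\gamma))+o_{\mathbb P}(N^{-1/2}).
$$

The continuity condition on $f$ turns this into (3). ∎

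### A.4 Proof for Section 5.3

**Proof of Theorem 4.**

**Step I: A family of laws.** Put $D=22m$ and $h=1/(2D)$. Divide $[0,1]$ into $2D$ cells of length $h$, numbered so that cells $1,\dots,D$ fill $[1/4,3/4]$. Fix a smooth function $\phi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/3,2/3]$. Let $\phi_k$ be $\phi$ rescaled to cell $k$, and let $\gamma_k$ be the midpoint of that cell.

The covariate is $x=(l,i,\epsilon)\in\{1,\dots,2D\}\times\{1,\dots,N^3\}\times\{\pm1\}$. Let $\mathsf U$ be the uniform law on this set. Take functions $r(x)\in[-1/2,1/2]$ and $a(x)\in\mathbb R^D$ that are odd in $\epsilon$. Take distribution functions $F_0(t\mid l)$ whose average over $l$ is $t$. Set $Y=0$ when $T=0$, and

$$
\mathbb P(X=x,T=1)=\frac{\mathsf U(x)}2,\qquad
\mathbb P(X=x,T=0)=\frac{\mathsf U(x)\{1+r(x)\}}2,
$$

$$
\mu_t(x)=F_0(t\mid l)+\sum_{k=1}^Da_k(x)\phi_k(t).
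$$

Then $\pi^*=1/(2+r)\in[2/5,2/3]$, and $\|\pi^*-1/2\|_{\mathbb P,2}\le\|r\|_{\mathsf U,2}$. Odd functions have mean zero under $\mathsf U$, so

$$
F(t)=t+\sum_kb_k\phi_k(t),\qquad b=\tfrac12\mathsf U[ra].
$$

Each construction below contains a constant $\kappa>0$. For $\kappa$ small enough, depending only on $s$ and $\phi$, the law lies in the stated class and $|b|_\infty\le h/6$. This follows because the $\phi_k$ have disjoint supports and $j$th derivatives of size $O(h^{-j})$.

Since $\phi_k=1$ on the middle third of its cell,

$$
F(\gamma_k)=\gamma_k+b_k,\qquad Q(\gamma_k)=\gamma_k-b_k.
$$

It therefore suffices to bound $|\hat b-b|_\infty$ from below for every estimate $\hat b$.

Under all these laws, the variables $l$, $i$ and $T$ are independent and uniform. Hence the $N$ sampled indices $i$ are distinct with probability at least $1-1/N$.

**Step II: Threshold labels.** Choose a cell $k^*\le D$ and signs $\sigma_1,\dots,\sigma_{N^3}$. Set $a_k=0$ for $k\ne k^*$.

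For (a), take

$$
F_0(t\mid l)=t,\qquad r=\tfrac12\rho_\pi\epsilon\sigma_i,\qquad a_{k^*}=\kappa h^s\epsilon\sigma_i.
$$

Then $b_{k^*}=b_0:=\kappa\rho_\pi h^s/4$.

For (b), let $F_0(\cdot\mid l)$ be the uniform distribution on cell $l$, and take

$$
r=\tfrac12\min(1,\rho_\pi h^{-1/2})\,\epsilon\sigma_i\mathbb I[l=k^*],\qquad a_{k^*}=\kappa\,\epsilon\sigma_i\mathbb I[l=k^*].
$$

Then $b_{k^*}=b_0:=\kappa\min(h,\rho_\pi h^{1/2})/4$.

In each case, the null law has the same $F_0$, with $r=0$ and $a=0$. Suppose that under the null $|\hat b|_\infty<b_0/2$ with probability more than $2/3$, since otherwise we are done.

Let $\mathcal E_{k^*}$ be the set of samples and seeds for which the indices are distinct and the procedure, when given the null answers, submits no threshold in the interior of cell $k^*$ and returns $|\hat b|_\infty<b_0/2$. At most $m$ cells are hit in any run. So for some $k^*$, the null probability of $\mathcal E_{k^*}$ is at least $2/3-1/22-1/N\ge1/3$. Fix this $k^*$.

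The likelihood ratio of one observation against the null has the form $1+\sigma_i\xi(Z)$, where $\xi$ does not involve the signs. When the indices are distinct, the product of these ratios averages to one over independent fair signs. Hence some choice of signs gives $\mathcal E_{k^*}$ probability at least $1/3$.

On $\mathcal E_{k^*}$, the answers under this alternative equal the null answers at every call. The output is therefore unchanged, and $|\hat b-b|_\infty>b_0/2$. This proves (a) and (b).

**Step III: A prior for arbitrary labels.** Draw $\vartheta$ uniformly from the unit sphere of $\mathbb R^D$, and independently draw $\sigma_1,\dots,\sigma_{N^3}$ from $N(0,I_D)$. With $A=\kappa h^s/\sqrt{\log N}$, take $F_0(t\mid l)=t$ and

$$
r=\tfrac12\rho_\pi\epsilon\operatorname{sign}(\vartheta^\top\sigma_i),\qquad 
a=A\epsilon\sigma_i\,\mathbb I\big[|\sigma_i|_\infty\le3\sqrt{\log N}\big].
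$$

There are at most $22N^4$ Gaussian coordinates, so w.h.p. no truncation occurs.

Given $\vartheta$, the vectors $\operatorname{sign}(\vartheta^\top\sigma_i)\sigma_i$ are independent, with mean $\mathbb E|N(0,1)|\,\vartheta$ and expected squared norm $D$. Put $b_0=\frac14\rho_\pi A\,\mathbb E|N(0,1)|$. Since $D/N^3\to0$, Chebyshev's inequality gives, w.h.p.,

$$
|b/b_0-\vartheta|_2\le1/5. \tag{18}
$$

Without truncation, the answer to a label $g$ is

$$
\mu_g(x)=\int_0^1g(y)\,dy+A\epsilon\,\sigma_i^\top z,\qquad z_k=\int g\,d\phi_k.
$$

We analyze the procedure run with these answers. This changes its output only when a truncation occurs.

**Step IV: Rotation invariance.** Condition on the seed and on a sample with distinct indices. Let $\mathcal I$ be the set of indices of untreated units, and reveal every $\sigma_i$ with $i\notin\mathcal I$. Let $W$ be the matrix with rows $\vartheta^\top$ and $\sigma_i^\top$, $i\in\mathcal I$.

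The likelihood of the treated units involves only revealed vectors. So the conditional density of $W$ with respect to its prior is proportional to

$$
\prod_{i\in\mathcal I}\big\{1+\tfrac12\rho_\pi\epsilon_{(i)}\operatorname{sign}(\vartheta^\top\sigma_i)\big\},
$$

where $\epsilon_{(i)}$ is the sign observed with index $i$. This law is invariant under $W\mapsto WO$ for every orthogonal matrix $O$.

The answer to a call is determined by $Wz$ and what has been revealed. We give the procedure all of $Wz$. By Gram–Schmidt, adding a new direction whenever a call is redundant, we may assume that its successive directions $z_1,\dots,z_m$ are orthonormal.

We claim that after $j$ calls, the conditional law of $W$ is invariant under the orthogonal maps that fix $z_1,\dots,z_j$. Suppose this holds for $j$. Given the history, $z_{j+1}$ is fixed, and the law is invariant under the compact subgroup that also fixes $z_{j+1}$. The statistic $Wz_{j+1}$ is invariant under that subgroup, so conditioning on it preserves the invariance. This proves the claim.

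It follows that $\mathbb E(\vartheta^\top z_{j+1})^2\le1/(D-j)$. Let $\Pi$ be the projection on the span of $z_1,\dots,z_m$. Then $\mathbb E|\Pi\vartheta|_2^2\le m/(D-m)=1/21$. By Markov's inequality, $|\Pi\vartheta|_2^2\le1/2$ with probability at least $19/21$. This event is determined by the history.

On this event, the reflection $2\Pi-I$ preserves the conditional law of $\vartheta$ and moves $\vartheta$ by at least $\sqrt2$. Any estimate of $\vartheta$ therefore errs by at least $1/\sqrt2$ with conditional probability at least $1/2$.

Apply this to the estimate $\hat b/b_0$ and use (18). With probability at least $19/42-o(1)\ge1/3$,

$$
|\hat b-b|_\infty\ge\frac{|\hat b-b|_2}{\sqrt D}\ge\frac{b_0}{2\sqrt D}\gtrsim\frac{\rho_\pi m^{-s-1/2}}{\sqrt{\log N}}.
$$

This probability is an average over laws in $\mathcal P_s$, so at least one of them attains the bound. This proves (c). ∎
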